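\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Ne}{N_{\mathrm e}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Patience Can Undo Encouragement:\\ Mixed Equilibria of Strategic Experimentation with Private Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renault, Solan and Vieille studied the two-player exponential bandit game with public actions and private outcomes. For priors above the one-player cut-off, they showed that pure reasonable sequential equilibria try a bad arm between $N^{**}-2$ and $2N^{**}$ times, where $N^{**}$ is the social optimum. We show that both bounds fail for mixed equilibria, and by how much. Let $\lambda$ be the success probability of a good arm. Over all discount factors, generic priors above the cut-off, and reasonable equilibria, the ratio of the expected number of trials of a bad arm to $N^{**}$ has infimum $\sim\lambda/\ln 2$ and supremum $\sim\ln(1/\lambda)$ as $\lambda\to0$. Under-experimentation can be unavoidable. For fixed $\lambda$ and a vanishing prior, \emph{every} reasonable equilibrium tries a bad arm on average at most $1+o(1)$ more times than a single player would, however patient the players are.
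\end{abstract}

\section{Introduction}

A firm that keeps paying for a doubtful research program may have obtained good results. It may also want a rival to think so, in the hope that the rival will do some research of its own. When actions are observed and results are not, persistence is a signal that can be faked. One may ask whether the wish to fake it is enough to cure free-riding.

The usual setting for this question is the exponential bandit model of \citet{KRC}. Let $N^*$ be the number of failures after which a single player abandons the risky arm, and let $N^{**}$ be the corresponding number for a planner who controls two players. In discrete time and with public outcomes, two players together make only $N^*$ experiments on a bad arm \citep{HRS}. \citet{RSV}, henceforth RSV, let outcomes be private. They study \emph{reasonable} sequential equilibria, in which a player who chooses the safe arm is believed to have had no success. They prove that, if the prior exceeds the one-player cut-off, every \emph{pure} reasonable equilibrium makes between $N^{**}-2$ and $2N^{**}$ experiments on a bad arm. Privacy thus appears to remove under-experimentation, at a bounded cost in over-experimentation.

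The restriction to pure strategies matters. Reasonable equilibria always exist, but it follows from RSV's results that pure ones exist only if $N^{**}\le N^*+4$ (Remark~\ref{rem:pure}). Whenever public outcomes cause a large shortfall, the effect of privacy is therefore a question about mixed equilibria.

This paper determines what remains of the two bounds. Let $\lambda$ be the probability that a good arm yields a success. Consider the ratio of the expected number of experiments on a bad arm to $N^{**}$, as the discount factor, the prior (generic and above the cut-off) and the reasonable equilibrium vary. As $\lambda\to0$, its infimum is asymptotic to $\lambda/\ln2$ and its supremum to $\ln(1/\lambda)$. The infimum is as low as with public outcomes.

The failure of the lower bound is not a matter of equilibrium selection. Take a long shot, that is, an arm that is very unlikely to be good but that patient players find worth trying. Then \emph{every} reasonable equilibrium stops within one experiment of $N^*$ with high probability, while the planner would make about $(\ln 2)/\lambda$ more. For an arbitrary prior, and apart from near-ties at the cut-off, we show that sufficiently patient players have \emph{some} reasonable equilibrium that stops at $N^*$ with high probability.

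The reason is that a patient player has little cause to copy an opponent who has perhaps been successful. He can wait and find out. We show that no experiment beyond the first $N^*$ takes place unless it leaves one of the players with a belief above a floor, and this floor does not vanish as the players become patient. To lift a very low belief to the floor, a bluff must be very rare.

The upper bound fails for impatient players. Each of them can quit at a rate that keeps the other just willing to continue. We bound the tail of the number of experiments in all reasonable equilibria, and we construct equilibria that nearly attain the bound. Its decay is harmonic over a long range, which accounts for the logarithm.

Our under-experimentation results require a degree of patience that is exponential in $1/\lambda$. They say nothing about the limit in which $\lambda$ and the discount rate vanish at the same speed.

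Section~\ref{sec:model} describes the game, and Section~\ref{sec:bench} recalls what is known. Section~\ref{sec:floor} derives the floor on beliefs. The main results are in Section~\ref{sec:main}, and earlier work is discussed in Section~\ref{sec:lit}. Complete proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{The game and its cut-offs}

The game is that of RSV. Two players choose in turn between a safe arm $S$, which pays $0$, and a risky arm $R$. The type $\theta\in\{G,B\}$ of the risky arm is fixed and common to both players, with $p_0:=\prob(\theta=G)\in(0,1)$. A choice of $R$, or \emph{experiment}, costs $c>0$. It never succeeds if $\theta=B$. If $\theta=G$, experiments succeed independently with probability $\lambda\in(0,1)$, and each has expected net payoff $g>0$. Choices are public and outcomes are private.

Player 1 is active at stages $0,2,\dots$ and player 2 at stages $1,3,\dots$. Two stages form a period, and the discount factor per period is $\delta\in(0,1)$. We set
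\[
q:=1-\lambda,\qquad \beta:=\sqrt\delta,\qquad r:=1-\delta q,\qquad \gamma:=\beta\lambda/r\in(0,1).
\]
We discount stage $t$ by $\beta^t$, which only rescales the payoff of player 2. The total number of experiments is $\Ne$. The symbols $\prob_\theta$ and $\E_\theta$ refer to play in state $\theta$. Whenever $i$ is a player, $j$ is the other one.

We measure a belief $p$ by its \emph{odds} $\frac gc\cdot\frac p{1-p}$, so that a myopic player is indifferent at odds $1$. The prior odds are $L_0$, and the odds after $n$ failures are $L_n:=q^nL_0$. The cut-offs $p^*$ of a single player and $p^{**}$ of the planner (RSV, Section 3.1) have odds
\[
L^*=\frac{1-\delta}{r}\le 1,\qquad L^{**}=\frac{1-\beta}{1-\beta q}=\frac{L^*}{1+\gamma}.
\]
With $z_n:=L_n/L^*$, the two optimal numbers of experiments are
\[
N^*=\min\{n\ge0:z_n<1\},\qquad N^{**}=\min\{n\ge0:(1+\gamma)z_n<1\}.
\]
The prior is \emph{generic} if $z_n\ne1$ for all $n$. Since $\gamma<1$ and $q\le e^{-\lambda}$,
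\begin{equation}\label{eq:K}
K:=N^{**}-N^*+1\le 2+\frac{\ln2}{\lambda}\le\frac3\lambda .
\end{equation}

\subsection{Reasonable sequential equilibria}

A \emph{history} $h$ is a finite sequence of choices, of length $|h|$. Its \emph{level} $n(h)$ is the number of experiments it contains, of which $n^i(h)$ were made by player $i$. We write $L(h):=L_{n(h)}$. The \emph{experiment of level $m$} is the one made at a history of level $m$, that is, the $(m+1)$-th.

A player who has had a success chooses $R$ forever. A profile is therefore a map $\sigma$, where $\sigma(h)\in[0,1]$ is the probability that the active player chooses $R$ at $h$ if he has had no success. For any $h$, on or off the path, $\prob_B(\cdot\mid h)$ is the law of play from $h$ when all experiments fail.

An unsuccessful player $i$ distinguishes three events: the arm is bad; it is good and $j$ has had no success; $j$ has had a success. Their probabilities are proportional to $g$, $cL(h)$ and $cw^i(h)$, for some $w^i(h)\in[0,\infty]$. His odds are
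\[
x^i(h):=L(h)+w^i(h),\qquad\text{and we set}\quad x(h):=x^1(h)+x^2(h).
\]
Beliefs are \emph{reasonable} if a choice of $S$ reveals that the player has had no success, and his next choice is uninformative. Together with Bayes' rule, this determines the beliefs consistent with $\sigma$ (RSV, Lemma 1 and its proof). Initially $w^1=w^2=0$. If $i$ is active at $h$, then
\begin{equation}\label{eq:bayes}
\begin{aligned}
w^i(hS)&=w^i(h), &\qquad w^i(hR)&=q\,w^i(h),\\
w^j(hS)&=0, & w^j(hR)&=w^j(h)/\sigma(h)+\lambda L(h),
\end{aligned}
\end{equation}
where $0/0=0$ and $w/0=\infty$ for $w>0$.

We call $\sigma$ an \emph{equilibrium from $h$} if it is sequentially rational at $h$ and at all extensions of $h$, given these beliefs. Since payoffs are discounted, it suffices to check one-step deviations. A \emph{reasonable SE} is an equilibrium from the empty history.

\section{Pure equilibria: a benchmark}\label{sec:bench}

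For a generic prior, every Nash equilibrium satisfies
\begin{equation}\label{eq:rsv1}
\prob_B(N^*\le\Ne<\infty)=1
\end{equation}
(RSV, Theorem 1). If $p_0>p^*$, every \emph{pure} reasonable SE satisfies
\begin{equation}\label{eq:rsv4}
N^{**}-2\le\Ne\le2N^{**}\qquad\text{when }\theta=B,
\end{equation}
and the factor $2$ cannot be lowered (RSV, Theorem 4). Their supplement also describes one mixed equilibrium, with $N^*=1$, $N^{**}=3$ and $\Ne\in\{1,2,3\}$. It satisfies \eqref{eq:rsv4} as well.

\begin{remark}\label{rem:pure}
There is no pure reasonable SE if $N^{**}\ge N^*+5$. To see this, let $\phi(p)$ be the posterior after one failure. RSV define a cut-off $\widehat p$ with $\phi^2(\widehat p)<p^{**}<\widehat p$ (Lemma 2). They show that no pure reasonable SE exists for priors in $(\phi^{-1}(\widehat p),p^*)$ (Proposition 5). If $N^{**}\ge N^*+5$, then $\phi^{N^*}(p_0)$ lies in this interval. After the history $R^{N^*}SS$, the players face the original game with that prior.
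\end{remark}

\section{The limits of encouragement}\label{sec:floor}

\subsection{Payoffs and continuation equilibria}

Suppose that $w^i(h)<\infty$. Let $U^i(h)$ be the expected continuation payoff of an unsuccessful player $i$, discounted to stage $|h|$, and divided by $c$ times the probability he assigns to $B$. We subtract what he would earn on a past success of $j$ if he were told of it:
\[
V^i(h):=U^i(h)-\frac{w^i(h)}{1-\delta}\ \text{ if $i$ is active},\qquad
V^i(h):=U^i(h)-\frac{\beta w^i(h)}{1-\delta}\ \text{ otherwise}.
\]
We call $V^i(h)$ his \emph{value}. It ranks his continuation strategies in the same way as his payoff does, and it can be computed from play in the bad state alone.

\begin{lemma}\label{lem:value}
Let $w^i(h)<\infty$. Let $j$ follow $\sigma$, and let $i$ follow any strategy that chooses $R$ whenever he is certain that $\theta=G$.
\begin{itemize}
\item[(a)] Under $\prob_B(\cdot\mid h)$, the process $x^iq^{-n^i}$ is a supermartingale, and hence so is $x^i$.
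\item[(b)] One has $V^i(h)=\E_B\bigl[\sum_{t\ge|h|}\beta^{t-|h|}f^i_t\mid h\bigr]$, where, at a stage $t$ of level $n$,
\[
f^i_t=\begin{cases}
z_n-1&\text{if $i$ chooses $R$},\\
\gamma z_n&\text{if $j$ chooses $R$},\\
-w^i&\text{if $i$ chooses $S$},\\
0&\text{if $j$ chooses $S$}.
\end{cases}
\]
\end{itemize}
\end{lemma}

The first two terms are what the experiments would be worth if outcomes were public. Privacy enters only through $-w^i$, the expected loss from being idle while the other player knows that the arm is good. We write $\Pi^i(h)$ for the expectation in (b) without these losses. Thus $V^i\le\Pi^i$.

The next lemma lets us leave part of an equilibrium unspecified.

\begin{lemma}\label{lem:exist}
Given $h$ and the values of $\sigma$ at the strict prefixes of $h$, one can define $\sigma$ at $h$ and its extensions so that it is an equilibrium from $h$.
\end{lemma}

\subsection{A floor on beliefs}

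Part (a) below is a version of the second statement of RSV's Theorem 2. Part (b) says that waiting is cheap for a pessimistic player.

\begin{lemma}\label{lem:wait}
Let $\sigma$ be an equilibrium from $h$, and let $w^i(h)<\infty$.
\begin{itemize}
\item[(a)] Suppose that $n(h)\ge N^{**}$ and $i$ is active. Then the value of choosing $S$ is $-w^i(h)$, and $\sigma(h)>0$ implies $w^i(h)\ge L^{**}-L(h)$. In particular, $\sigma(h)=0$ if $h$ ends with $S$.
\item[(b)] If $n(h)\ge N^*$, then $V^i(h)\ge-Kx^i(h)$, whether or not $i$ is active.
\end{itemize}
\end{lemma}

All our results on under-experimentation rest on the following inequality. Set
\[
\rho_\lambda:=\frac{\lambda q}{3}\exp\Bigl(-\frac{\pi^2}{12\lambda}\Bigr).
\]

\begin{proposition}\label{prop:floor}
Let $\sigma$ be an equilibrium from $h$. If $n:=n(h)\ge N^*$ and $\sigma(h)>0$, then
\[
x^1(hR)+x^2(hR)\ge\rho_\lambda(1-z_n).
\]
\end{proposition}

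For $n>N^*$, the right-hand side is at least $\lambda\rho_\lambda$, whatever the discount factor. By contrast, $p^*$, $\widehat p$ and $p^{**}$ all tend to $0$ as $\delta\to1$.

\section{Main results}\label{sec:main}

\subsection{Statements}

Let $A_k$ be the event that each player makes at least $k$ of the first $N^*$ experiments, so that $A_0$ is the sure event. Set $C_\lambda:=10/(\lambda\rho_\lambda)$.

\begin{theorem}\label{th:all}
For all parameter values, every reasonable SE, every $n\ge N^*$ and every $k\ge0$,
\[
\E_B\bigl[(\Ne-n)^+\,\mathbf 1_{A_k}\bigr]\le\frac{C_\lambda L_0\,q^k}{1-z_n}.
\]
In particular, $\E_B[\Ne]\le N^*+1+C_\lambda L_0/\lambda$.
\end{theorem}

The constant does not depend on $\delta$. For a small prior, privacy thus adds at most about one experiment, however large $N^*$ is. For an arbitrary prior, it is unlikely to add more than one unless some player has made few of the first $N^*$ experiments.

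When $N^*$ is held fixed, we obtain the exact order of the effect of privacy.

\begin{corollary}\label{cor:rate}
Fix $\lambda\le1/3$ and $z_0>1$ with $z_0q^n\ne1$ for all $n$. Let $L_0=z_0L^*$, so that $N^*$ does not depend on $\delta$. There are $c_1,c_2>0$ such that, for all $\delta$ close enough to $1$, every reasonable SE satisfies
\[
c_1(1-\delta)\le\prob_B(\Ne>N^*)\le\E_B[\Ne-N^*]\le c_2(1-\delta),
\]
while $N^{**}-N^*>\ln2/\ln(1/q)-1$.
\end{corollary}

RSV's Theorem 2 states that final beliefs fall below $\widehat p$ with positive probability when $p_0>p^*$. By Corollary~\ref{cor:rate}, this probability can be arbitrarily small in all reasonable equilibria at once.\footnote{The mixing probability $\alpha$ displayed in the sketch of RSV's mixed example does not vanish as $\delta\to1$. It is computed from their cut-off $p_2^*$, which presumes that at the history $RSR$ player 1 is unsuccessful with probability $q^2$, given $G$. When he randomizes, this probability is $\alpha q^2/(\lambda+\alpha q)$. The indifference condition of player 2 is then $\lambda L_0/\alpha+\lambda L_1=1-z_2$, which gives $\alpha$ of order $1-\delta$.}

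Under-experimentation is not confined to small priors.

\begin{theorem}\label{th:prior}
Fix $\lambda$, $L_0>0$ and $\eta\in(0,\lambda)$. There are $\delta_0<1$ and $C$ such that, for every $\delta>\delta_0$ with $z_{N^*}\le1-\eta$, some reasonable SE satisfies $\prob_B(\Ne\ge N^*)=1$ and
\[
\E_B[\Ne-N^*]\le C(1-\delta)^{1/6}.
\]
\end{theorem}

The condition on $z_{N^*}$ excludes near-ties at the one-player cut-off. As $\delta\to1$, the number $z_{N^*}$ runs through $[q,1)$ infinitely often, so the condition holds on intervals of discount factors that accumulate at $1$.

We turn to the upper bound in \eqref{eq:rsv4}. For mixed equilibria, it has to be replaced by a bound on the tail of $\Ne$.

\begin{theorem}\label{th:tail}
\begin{itemize}
\item[(a)] If $N:=N^{**}\ge1$, every reasonable SE satisfies
\[
\prob_B(\Ne>n)\le\frac{q^{-N}-1}{q^{-(n-N-1)}-1}\le\frac{N}{n-N-1}\qquad\text{for }n\ge2N+1,
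\]
and $\E_B[\Ne]\le2N+2+N\ln(2/\lambda)$.
\item[(b)] Fix $\lambda$ and $N\ge2$. For each small enough $\delta$, there are a generic prior with $N^*=N^{**}=N$ and a reasonable SE in which $\Ne$ has unbounded support in state $B$. As $\delta\to0$, these equilibria satisfy
\[
\prob_B(\Ne>n)\to\frac{q^{-(N-1)}-1}{q^{-(n-N+1)}-1}\qquad\text{for }n\ge2N-2,
\]
and $\liminf\E_B[\Ne]\ge(N-1)\ln\frac1{N\lambda}$.
\end{itemize}
\end{theorem}

Thus the expected number of experiments can be arbitrarily large even when the planner would make two. Together, these results give the counterpart of \eqref{eq:rsv4} for mixed equilibria.

\begin{corollary}\label{cor:range}
Let $\underline R(\lambda)$ and $\overline R(\lambda)$ be the infimum and the supremum of $\E_B[\Ne]/N^{**}$ over all $\delta$, all generic priors $p_0>p^*$ and all reasonable SEs. As $\lambda\to0$,
\[
\underline R(\lambda)\sim\frac{\lambda}{\ln2}\qquad\text{and}\qquad\overline R(\lambda)\sim\ln\frac1\lambda .
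\]
\end{corollary}

\begin{proof}
Since $N^*\ge1$, \eqref{eq:K} and \eqref{eq:rsv1} give $\underline R\ge1/(2+\lambda^{-1}\ln2)$. Corollary~\ref{cor:rate} with $z_0\in(1,1/q)$ gives $\underline R\le\ln(1/q)/\ln2$. By Theorem~\ref{th:tail}, $(1-\frac1N)\ln\frac1{N\lambda}\le\overline R\le4+\ln\frac2\lambda$ for every $N\ge2$.
\end{proof}

\subsection{Proof sketches}

\begin{proof}[Proof sketch of Proposition~\ref{prop:floor} and Theorem~\ref{th:all}]
Suppose that both players have very low odds. By Lemma~\ref{lem:wait}(b), each can secure a value of almost zero by waiting. A player who experiments at a level $m\ge N^*$ loses $1-z_m$, so later experiments must create at least about this much joint surplus. Hence the expected surplus still to come can shrink only by a bounded factor from one level to the next. But no surplus is left at level $N^{**}$. This is a contradiction, unless the odds are large enough to absorb the product of these factors. Since odds are supermartingales in the bad state, they are unlikely to become that large.
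\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{th:prior}]
By Theorem~\ref{th:all}, it suffices to find an equilibrium in which both players make many of the first $N^*$ experiments. We let a follower make one sixth of them and a leader make the rest. A follower who stops early becomes the leader. We never describe the play after the follower makes an extra experiment. Proposition~\ref{prop:floor} shows that no continuation equilibrium can repay him for it.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{th:tail}]
Beyond level $N^{**}$, experimentation continues only while each player's suspicion that the other has succeeded makes up for the failures. This bounds the product $w^1w^2$ from below. We also bound the growth of its expectation, and the two bounds give (a). For (b), we choose quitting probabilities that keep both players indifferent at every history $R^m$ with $m\ge2N-2$.
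\end{proof}

\section{Related literature}\label{sec:lit}

The encouragement effect goes back to \citet{BH}. With conclusive news and public outcomes in discrete time, it is defeated by the fact that the last experimenter faces a one-player problem \citep{HRS}. Proposition~\ref{prop:floor} is a substitute for that argument in a game that need not have a last experiment. \citet{HKR} study when free-riding can be overcome with public outcomes and short periods.

The closest paper is RSV, from which we take the model, the solution concept, and the observation that a player may hide his failures to encourage the other. \citet{HRS} obtain efficiency with private outcomes and cheap talk for optimistic priors, using beliefs that are not reasonable in the sense of RSV. \citet{Nar} studies equilibria with deterministic stopping dates in a related game with simultaneous moves. Some refinement is needed for Theorem~\ref{th:all}: the proof of RSV's Proposition 2 gives Nash equilibria with $p_0=p^*$, $\delta$ close to $1$ and $\Ne>2N^{**}$.

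A successful player behaves like a commitment type. The product of one factor per level in the proof of Proposition~\ref{prop:floor} resembles the reputation thresholds of \citet{KW} and \citet{MR}, which fall geometrically with the horizon. Random imitation of a more optimistic type also appears in \citet{Dong}, where one player is privately informed at the outset.

\citet{RoSV} and \citet{MV} study private outcomes when exit is irreversible. In the latter paper, players exit at a rate that keeps the others indifferent, and Theorem~\ref{th:tail}(b) uses the same idea.

We do not know whether the exponential dependence of $\rho_\lambda$ on $1/\lambda$ is necessary, nor whether the conclusion of Theorem~\ref{th:prior} holds for all reasonable equilibria.

\appendix

\section{Proofs for Section~\ref{sec:floor}}

\subsection{Proof of Lemma~\ref{lem:value}}

(a) By \eqref{eq:bayes}, a move of $i$ leaves $x^iq^{-n^i}$ unchanged. Suppose that $j$ moves and chooses $R$ with probability $\sigma$. If $\sigma>0$, the next value of $x^i$ has expectation
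\[
\sigma\,(qL+w^i/\sigma+\lambda L)+(1-\sigma)L=x^i.
\]
If $\sigma=0$, the next value is $L\le x^i$.

(b) If $i$ is active at $h$, his normalized payoffs from $S$ and from $R$ are
\[
\beta U^i(hS)\qquad\text{and}\qquad x^i(h)-1+\frac{\delta\lambda x^i(h)}{1-\delta}+\beta U^i(hR).
\]
If $j$ is active and $\sigma(h)>0$, then
\[
U^i(h)=\beta\sigma(h)U^i(hR)+\beta(1-\sigma(h))U^i(hS).
\]
If $\sigma(h)=0$, the first term is replaced by $\beta w^i(h)/(1-\delta)$, because a past success of $j$ is then revealed. Now substitute the definition of $V^i$, and use \eqref{eq:bayes} and the identities
\[
L_n\Bigl(1+\frac{\delta\lambda}{1-\delta}\Bigr)=z_n,\qquad\frac{\beta\lambda L_n}{1-\delta}=\gamma z_n.
\]
In each case we get $V^i(h)=\E_B[f^i_{|h|}+\beta V^i(ha)\mid h]$, where $a$ is the next choice. We iterate this equation. The remainder vanishes by (a), since $|V^i|\le(1+x^i)/(1-\delta)$. \qed

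\subsection{Proof of Lemma~\ref{lem:exist}}

Let $\Sigma$ be the set of maps from $h$ and its extensions to $[0,1]$, with the product topology. Fix such a history $h'$. As a function on $\Sigma$, $w^i(h')$ is either identically zero or bounded away from zero. By induction on \eqref{eq:bayes}, it is therefore a continuous map into $[0,\infty]$. So the probabilities that the active player assigns to his three events are continuous in $\sigma$.

Payoffs conditional on each event are continuous by discounting. Hence the difference $\Delta(h',\sigma)$ between the active player's expected payoffs from $R$ and from $S$ is continuous. By the Schauder--Tychonoff theorem, the map that replaces each $\sigma(h')$ by the point of $[0,1]$ nearest to $\sigma(h')+\Delta(h',\sigma)$ has a fixed point. At a fixed point, no one-step deviation is profitable. \qed

\subsection{Proof of Lemma~\ref{lem:wait}}

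In equilibrium, a player who is certain that $\theta=G$ chooses $R$, so Lemma~\ref{lem:value} applies. All histories below are $h$ or extensions of $h$.

(a) We show by downward induction on $n\ge N^{**}$ that $\sigma$ vanishes at histories of level $n$ that end with $S$. At such a history the active player has $w=0$, and he obtains $0$ by choosing $S$ forever. If $L_n<1-\delta$, then $R$ yields at most $-1+L_n/(1-\delta)<0$. This starts the induction.

Assume the claim for all levels above $n\ge N^{**}$. Let a player $i$ with $w^i<\infty$ choose $R$ at any history of level $n$. In state $B$, the next $S$ ends experimentation. So each further experiment of $j$ comes directly after one of $i$. An experiment of $i$ at level $m$, together with the reply of $j$, contributes at most $(1+\gamma)z_m-1<0$ before discounting. The value of $R$ is therefore at most
\begin{equation}\label{eq:R}
(1+\gamma)z_n-1=L_n/L^{**}-1<0.
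\end{equation}
This completes the induction.

If $i$ chooses $S$ at $h$, no experiment follows in state $B$, and $w^i$ becomes $0$ at the next stage. So the value of $S$ is $-w^i(h)$. If $\sigma(h)>0$, then \eqref{eq:R} gives $w^i(h)\ge1-L(h)/L^{**}\ge L^{**}-L(h)$, because $L(h)<L^{**}\le1$.

(b) Let $i$ choose $S$ whenever $w^i<\infty$. In Lemma~\ref{lem:value}(b), his only negative terms are the losses $-w^i$ at those of his turns that come directly after an experiment of $j$. These turns have distinct levels, all at least $N^*$. By (a), at most one of them has level $N^{**}$ or more. So there are at most $K$ of them. By optional stopping, the expected loss at each is at most $x^i(h)$. \qed

\subsection{Proof of Proposition~\ref{prop:floor}}

We may assume that $x(hR)<\infty$. Set $\ep:=Kx(hR)/q$, and take expectations under $\prob_B(\cdot\mid hR)$. For $m\ge n$, let $h_m$ be the history at which the experiment of level $m$ is made, if there is one. Thus $h_n=h$. Define
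\[
d_m:=\beta^{|h_m|-|h|}\,\mathbf 1_{\{\Ne>m\}},\qquad u_m:=\E[d_m],\qquad s_m:=(1+\gamma)z_m-1.
\]
The experiment of level $m$ contributes $s_m$ to $\Pi^1+\Pi^2$. Hence
\[
X_m:=\sum_{k>m}s_ku_k=\E\bigl[d_m\,\beta\,(\Pi^1+\Pi^2)(h_mR)\bigr],
\]
where the series converges because $u_k\le\beta^{k-n}$.

\paragraph{Step 1: each experiment must be repaid.} Let $i$ be active at $h_m$. Since $R$ is optimal there, Lemma~\ref{lem:wait}(b) gives
\[
z_m-1+\beta\Pi^i(h_mR)\ge V^i(h_m)\ge-Kx^i(h_m)=-\frac Kq\,x^i(h_mR).
\]
The same lemma gives $\beta\Pi^j(h_mR)\ge-Kx^j(h_mR)$. Adding the two inequalities,
\[
\beta(\Pi^1+\Pi^2)(h_mR)\ge1-z_m-\frac Kq\,x(h_mR).
\]
By optional stopping, $\E[d_m\,x(h_mR)]\le x(hR)$. Therefore
\begin{equation}\label{eq:repay}
X_m+\ep\ge(1-z_m)u_m\qquad\text{for all }m\ge n.
\end{equation}

\paragraph{Step 2: the surplus cannot shrink too fast.} For $n<m<N^{**}$ we have $s_m\ge0$ and $z_m<1$. By \eqref{eq:repay},
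\[
X_{m-1}+\ep=X_m+\ep+s_mu_m\le(X_m+\ep)\Bigl(1+\frac{s_m}{1-z_m}\Bigr)=(X_m+\ep)\,\frac{\gamma z_m}{1-z_m}.
\]
Moreover, $X_m\le0$ for $m\ge N^{**}-1$, and $u_n=1$. Hence
\begin{equation}\label{eq:prod}
1-z_n\le X_n+\ep\le\ep\prod_{n<m<N^{**}}\frac{\gamma z_m}{1-z_m},
\end{equation}
where an empty product equals $1$.

\paragraph{Step 3: the product.} Since $z_{n+k}<e^{-\lambda k}$, the factor of index $n+k$ is at most $1/(e^{\lambda k}-1)$. The function $\psi(t):=\max\{0,-\ln(e^t-1)\}$ is nonincreasing. So the logarithm of the product is at most
\[
\sum_{k\ge1}\psi(\lambda k)\le\frac1\lambda\int_0^{\ln2}-\ln(e^t-1)\,dt=\frac1\lambda\int_0^1\frac{-\ln v}{1+v}\,dv=\frac{\pi^2}{12\lambda}.
\]
The result follows from \eqref{eq:prod} and \eqref{eq:K}. \qed

\section{Proofs of Theorem~\ref{th:all} and Corollary~\ref{cor:rate}}

\subsection{Proof of Theorem~\ref{th:all}}

Under $\prob_B$, the process $Y:=x^1q^{-n^1}+x^2q^{-n^2}$ is a nonnegative supermartingale that starts at $2L_0$. Fix $m\ge n$, and set $k_m:=\lfloor(m-N^{**}+1)^+/2\rfloor$. By Lemma~\ref{lem:wait}(a), the experiments of level $N^{**}$ or more are made at consecutive stages.

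On $A_k\cap\{\Ne>m\}$, each player has therefore made at least $k+k_m$ of the first $m+1$ experiments. By Proposition~\ref{prop:floor}, $Y\ge q^{-k-k_m}\rho_\lambda(1-z_n)$ just after the last of them. The maximal inequality gives
\[
\prob_B\bigl(A_k\cap\{\Ne>m\}\bigr)\le\frac{2L_0\,q^{k+k_m}}{\rho_\lambda(1-z_n)}.
\]
We sum over $m\ge n$, using $\sum_{m\ge N^*}q^{k_m}\le K+2/\lambda\le5/\lambda$. For the last statement, take $k=0$ and $n=N^*+1$, so that $1-z_n>\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Write $N:=N^*$, so that $q<z_N<1$. As $\delta\to1$, we have $\gamma\to1$. For $\delta$ close to $1$, it follows that $q^{N^{**}-N}<1/((1+\gamma)z_N)<1/(2q)$, which is the claim on $N^{**}$. The middle inequality of the corollary follows from \eqref{eq:rsv1}. The upper bound follows from Theorem~\ref{th:all}, because $L_0\le z_0(1-\delta)/\lambda$.

For the lower bound, choose $k$ with $3q^k/\lambda\le1/2$, and set $W:=2k+1+2/\lambda$. By \eqref{eq:rsv1}, play almost surely reaches a history $h$ that ends with the $N$-th experiment, made by player $i$, say. If $j$ chooses $R$ at $h$, then $\Ne>N$. It thus suffices to prove that
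\[
\sigma(hS)\ge\lambda(1-\delta)/W.
\]
Assume the contrary. Since $w^j(hS)\ge\lambda L_{N-1}\ge\lambda(1-\delta)$, we get $w:=w^j(hSR)>W$.

We claim that $\sigma(hSR)=1$. This is clear if $w=\infty$. Otherwise, the value of $S$ to $j$ is at most $-w+\sum_{m>N}\gamma z_m\le-w+1/\lambda$. If $j$ instead chooses $R$ for $k$ periods and then follows $\sigma$, Lemmas~\ref{lem:value} and~\ref{lem:wait}(b) give him at least
\[
-k-Kq^k(w+1)\ge-k-(w+1)/2.
\]
This is strictly more, since $w>W$. The claim follows.

So $x^i(hSRR)=L_{N+1}$, and the value of $R$ to $i$ at $hS$ is at least
\[
z_N-1+\beta\gamma z_{N+1}-KL_{N+1}.
\]
As $\delta\to1$, this tends to $(1+q)z_N-1>q(1+q)-1>0$.

At $hSS$, on the other hand, $w^1=w^2=0$. The next experiment would lead to $x\le2L_N$, which Proposition~\ref{prop:floor} rules out for $\delta$ close to $1$. Hence the value of $S$ at $hS$ is $0$. It follows that $\sigma(hS)=1$, a contradiction. \qed

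\section{Proof of Theorem~\ref{th:prior}}

Write $N:=N^*$, $M:=\lfloor N/6\rfloor$ and $\omega:=L_0q^M$. As $\delta\to1$, the number $N$ is of order $\ln\frac1{1-\delta}$. Hence
\[
M\to\infty,\qquad\delta^M\to1,\qquad N\omega\to0,\qquad\omega=O\bigl((1-\delta)^{1/6}\bigr).
\]
We take $\delta$ close enough to $1$ that $M\ge1$ and $2\omega<\rho_\lambda\eta$. All error terms below are uniform over histories.

\subsection{The profile}

We define \emph{regular} histories by induction. Each has a leader $\ell$ and a follower $f$. The empty history is regular, with leader 1. At a regular history $h$:
\begin{itemize}
\item If the leader is active, he is to choose $R$. The roles do not change, whatever he does.
\item If the follower is active and $n^f(h)<M$, he is to choose $R$. The roles are exchanged if and only if he chooses $S$.
\item If the follower is active and $n^f(h)\ge M$, he is to choose $S$, and the roles do not change.
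\end{itemize}
The next history is regular unless its level is $N$, or the follower has chosen $R$ in the third case. From each first non-regular history, we let $\sigma$ be any equilibrium given by Lemma~\ref{lem:exist}.

Call the \emph{opening} the part of play until the follower is first active with $n^f\ge M$. A player has made fewer than $M$ experiments when he becomes leader. He then has at most $M+1$ turns before the roles change or the opening ends. A follower can have more than $M$ experiments only as a former leader, and in that case the opening ends at once. So the level is at most $3M$ throughout the opening. At later regular histories, the roles are fixed and the follower's last choice was $S$.

Every experiment along a regular history was prescribed with probability one. By \eqref{eq:bayes}, $x^i\le L_0q^{n^i}$ at regular histories, and also when the leader has just brought the level to $N$. In particular, $L\le x^f\le\omega$ at these histories once $n^f\ge M$.

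In state $B$, the path of $\sigma$ reaches level $N$ and lies in $A_M$. If $\sigma$ is a reasonable SE, Theorem~\ref{th:all} therefore gives $\E_B[\Ne-N]\le C_\lambda\omega/\eta$, as required. It remains to check one-step deviations at regular histories.

\subsection{Sequential rationality}

\paragraph{Values at level $N$.} Let $h'$ be reached from a regular history when the leader makes the $N$-th experiment. Then $w^\ell(h')=0$ and $x^f(h')\le\omega$. We apply Proposition~\ref{prop:floor} three times. First, $x(h'R)\le2\omega$, so $\sigma(h')=0$. Second, $\sigma(h'S)=1$ would give $x(h'SR)\le2\omega$, so $S$ is optimal at $h'S$. Third, the first experiment after $h'SS$ would give $x\le2L_N\le2\omega$, so there is none. Together with Lemma~\ref{lem:wait}(b), this yields
\begin{equation}\label{eq:end}
V^\ell(h')=0,\qquad V^f(h')\ge-K\omega.
\end{equation}

Now fix a regular history $h$ of level $n$. Set $k:=(M-n^f(h))^+$ and $Z:=\sum_{m=n}^{N-1}z_m$.

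\paragraph{Case 1: the leader is active.} If he conforms, his payoff is that of the following plan. He chooses $R$ for $N-n-k$ periods, and he then continues with $R$ if and only if one of the first $N$ experiments has succeeded. (By then, the follower has revealed any success by exceeding his quota.) If he deviates to $S$, the same plan starts one period later, and his payoff is multiplied by $\delta$. This payoff is nonnegative by Lemma~\ref{lem:value} and \eqref{eq:end}, since $z_m\ge1$ for $m<N$. The deviation is not profitable.

\paragraph{The value of a follower who conforms.} Let the follower be active at $h$ and conform. For $n\le m<N$, the experiment of level $m$ takes place within $m-n+1$ periods. Since $1-\gamma\le(1-\delta)/r$ and $r\le1$, both $(1-\gamma)z_m$ and $(1-\delta)z_m$ are at most $L_m$. Therefore
\[
\sum_{m=n}^{N-1}\delta^{m-n+1}\gamma z_m\ge Z-\sum_{m\ge n}(m-n+2)L_m\ge Z-\frac{2L_n}{\lambda^2}.
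\]
Before level $N$, he pays for $k$ experiments, and he chooses $S$ at most $N$ times, each time with $w^f\le\omega$. By \eqref{eq:end}, his value is at least
\begin{equation}\label{eq:conform}
Z-2L_n/\lambda^2-k-(N+K)\omega.
\end{equation}

\paragraph{Case 2: the follower is active and $k\ge1$.} The bound \eqref{eq:conform} is at least $Z-M-O(1)$. If he deviates to $S$, he becomes the leader. Since $n\le3M$, he then makes at least $N-4M\ge2M$ experiments in consecutive periods. By \eqref{eq:end}, his value is at most $Z-2M\delta^{2M}$. This is lower for $\delta$ close to $1$.

\paragraph{Case 3: the follower is active and $k=0$.} Here $L_n\le\omega$, so \eqref{eq:conform} equals $Z-o(1)$. Suppose that he deviates to $R$. We have $\sum_{m\ge N}z_m\le1/\lambda$. Along any play, the sum that defines $\Pi^f$ is therefore at most
\begin{equation}\label{eq:path}
Z+\lambda^{-1}\mathbf 1_{\{\Ne>N\}}-J,
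\end{equation}
where $J\ge1$ is the discounted number of his experiments from $h$ on.

Let $\tau$ be the first history from $hR$ on at which $x^\ell\le\omega$. Let $F$ be the event that $\Ne>N$ and that $\tau$ is reached before the experiment of level $N$. Since $x^f$ is a supermartingale, $\E_B[x(\tau)\mathbf 1_{\{\tau\text{ is reached}\}}\mid hR]\le2\omega$. By Proposition~\ref{prop:floor} and optional stopping,
\[
\prob_B(F\mid hR)\le\frac{2\omega}{\rho_\lambda\eta}.
\]

Consider a play with $\Ne>N$ that is not in $F$. The follower's last choice in $h$ was $R$, since otherwise $x^\ell(hR)=L_n\le\omega$. So $h$ belongs to the opening, and $n\le3M$. Moreover, he does not choose $S$ between $h$ and the experiment of level $N$, since this too would give $x^\ell\le\omega$. He thus experiments in at least $(N-n)/2\ge M$ consecutive periods. For $\delta$ close to $1$, this gives $J\ge M\delta^M\ge1+1/\lambda$.

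It follows that \eqref{eq:path} is at most $Z-1$ outside $F$. The value of the deviation is at most $Z-1+2\omega/(\lambda\rho_\lambda\eta)=Z-1+o(1)$, so the deviation is not profitable. \qed

\section{Proof of Theorem~\ref{th:tail}}

\subsection{Proof of the first statement}

For $n\ge N$, let $\Gamma_n$ be the set of histories $h$ of level $n$ with $\prob_B(h)>0$ and $\sigma(h)>0$. By Lemma~\ref{lem:wait}(a), each of them ends with the $n$-th experiment. So they describe disjoint events, and each element of $\Gamma_{n+1}$ has the form $hR$ with $h\in\Gamma_n$.

Let $n\ge N+1$, and let $i$ be active at $h\in\Gamma_n$. We apply Lemma~\ref{lem:wait}(a) at $h$ and at its predecessor. Since $L^{**}>L_N$, we obtain
\begin{equation}\label{eq:two}
w^i(h)\ge L_N-L_n,\qquad w^j(h)\ge q(L_N-L_{n-1})=L_{N+1}-L_n.
\end{equation}
Define
\[
D(h):=\frac{w^1(h)w^2(h)}{L(h)},\qquad D_n:=\sum_{h\in\Gamma_n}\prob_B(h)D(h).
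\]

\paragraph{Step 1: $D_n/(L_N-L_n)$ is nonincreasing for $n\ge N+1$.} Let $hR\in\Gamma_{n+1}$, with $i$ active at $h$. By \eqref{eq:two}, $w^j(hR)\ge L_N-L_{n+1}$. By \eqref{eq:bayes}, this means that $w^j(h)/\sigma(h)\ge L_N-L_n$. Hence
\[
\sigma(h)D(hR)=D(h)\Bigl(1+\frac{\lambda L_n\sigma(h)}{w^j(h)}\Bigr)\le D(h)\,\frac{L_N-L_{n+1}}{L_N-L_n}.
\]
We multiply by $\prob_B(h)$ and sum.

\paragraph{Step 2: $D_{2N}\le L_0(1-q^N)^2$.} A player's choices depend only on the history and on his own outcomes. So the outcomes of the two players are independent, conditional on $G$ and $h$. By Bayes' rule,
\[
L_0\prob_G(h,\text{ no success})=L(h)\prob_B(h),\qquad L_0\prob_G(h,\text{ only $j$ succeeded})=w^i(h)\prob_B(h).
\]
It follows that $L_0\prob_G(h,\text{ both succeeded})=D(h)\prob_B(h)$. Thus $D_{2N}/L_0$ is at most the probability, in state $G$, that both players succeed within the first $2N$ experiments.

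The first success occurs at the $k$-th experiment with probability at most $\lambda q^{k-1}$. The successful player then experiments at every turn. So the other player makes at most $\lceil(2N-k)/2\rceil$ of the next $2N-k$ experiments. Both bounds are attained when the players always choose $R$. In that case the probability that both succeed is $(1-q^N)^2$.

\paragraph{Step 3: conclusion.} By Steps 1 and 2, $D_n\le(q^{-N}-1)(L_N-L_n)$ for $n\ge2N$. By \eqref{eq:two},
\[
D_n\ge\prob_B(\Ne>n)\,(L_N-L_n)\bigl(q^{-(n-N-1)}-1\bigr).
\]
This gives the first inequality. The second holds because $(q^{-a}-1)/a$ increases with $a$.

For $n=2N+1+m$ with $m\ge1$, the first bound is at most $(1-q^N)q^m/(1-q^m)$. By the inequality of arithmetic and geometric means, $1-q^m\ge\lambda mq^{(m-1)/2}$. So the bound is at most $Nq^{m/2}/m$. Therefore
\[
\E_B[\Ne]\le2N+2-N\ln(1-\sqrt q)\le2N+2+N\ln(2/\lambda).
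\]
This proves (a). \qed

\subsection{Proof of the second statement}

Set $T:=2N-2\ge N$. Take $\delta<\lambda/2$ small enough that $(1+\gamma)q<1-\delta$. We look for an equilibrium with $\sigma(R^m)=1$ for $m<T$ and $\sigma(R^m)=\alpha_m>0$ for $m\ge T$. From each history $R^mS$, we let $\sigma$ be any equilibrium given by Lemma~\ref{lem:exist}.

\paragraph{The prior and the probabilities.} Set $e_m:=\delta^2\lambda z_{m+1}/r$. Since $r\ge1-\delta\ge\delta$, we have $e_m\le\delta\lambda z_{m+1}$. Given a sequence $\alpha=(\alpha_m)_{m\ge T}$ in $[0,1]$, define the prior by
\begin{equation}\label{eq:prior}
(1-\delta)z_{N-1}+\delta z_T+\alpha_{T+1}e_T=1,
\end{equation}
which is a linear equation in $z_0$. We have $\delta z_T+e_T\le\delta q(1+\lambda q)z_{N-1}<\delta z_{N-1}$. Hence
\[
1<z_{N-1}\le\frac1{1-\delta}.
\]
So the prior is generic, and $N^*=N^{**}=N$. Next define
\[
w_m:=\frac{1-z_m-\alpha_{m+1}e_m}{r}\quad(m\ge T),\qquad w_{T-1}:=\frac{w_T}{q}.
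\]
By \eqref{eq:prior}, $w_T=L_{N-1}-L_T>0$ and $w_{T-1}=L_{N-2}-L_{T-1}$. For $m\ge T$,
\[
r(w_{m+1}-w_m)\ge\lambda z_m-e_{m+1}\ge(1-\delta)\lambda z_m=r\lambda L_m.
\]
Therefore $w_{m+2}-\lambda L_{m+1}\ge w_{m+1}\ge qw_m>0$ for all $m\ge T-1$. The formula
\[
\alpha'_{m+1}:=\frac{qw_m}{w_{m+2}-\lambda L_{m+1}}\in(0,1]\qquad(m\ge T-1)
\]
thus defines a map $\alpha\mapsto\alpha'$ from the set of sequences in $[0,1]$ to itself. It is continuous in the product topology. By the Schauder--Tychonoff theorem it has a fixed point, at which
\begin{equation}\label{eq:fix}
w_{m+2}=qw_m/\alpha_{m+1}+\lambda L_{m+1}\qquad(m\ge T-1).
\end{equation}
We use this $\alpha$ and the associated prior.

The first $T$ choices are uninformative. So $w_{T-1}$ and $w_T$ are the weights $w^i$ of the active players at $R^{T-1}$ and $R^T$. By \eqref{eq:bayes} and \eqref{eq:fix}, $w_m$ is the weight of the active player at $R^m$ for every $m\ge T-1$.

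\paragraph{Sequential rationality.} Let $m\ge T$. By Lemma~\ref{lem:wait}(a), no experiment follows $R^mS$ in state $B$. So the value of $S$ at $R^m$ is $-w_m$. Write the value of $R$ as $-w_m+\Delta_m$. By Lemma~\ref{lem:value},
\[
-w_m+\Delta_m=z_m-1+\alpha_{m+1}\bigl(\beta\gamma z_{m+1}-\delta w_{m+2}+\delta\alpha_{m+2}\Delta_{m+2}\bigr).
\]
Now use \eqref{eq:fix} and the identity $\beta\gamma z_{m+1}-\delta\lambda L_{m+1}=e_m$. They give
\[
z_m-1+\alpha_{m+1}(\beta\gamma z_{m+1}-\delta w_{m+2})=z_m-1+\alpha_{m+1}e_m-\delta qw_m=-w_m.
\]
Hence $\Delta_m=\delta\alpha_{m+1}\alpha_{m+2}\Delta_{m+2}$. The sequence $(w_m)$ is bounded, so $(\Delta_m)$ is bounded as well. It therefore vanishes, and the active player is indifferent.

For $m<T$ we argue backwards from $m=T-1$. The active player at $R^m$ has odds $y\ge L_{N-2}\ge(1-\delta)/q$. His equilibrium continuation payoff is nonnegative, so $R$ gives $U^i\ge y-1$. Choosing $S$ gives $U^i\le\delta y/(1-\delta)$. The difference is at least $(1-2\delta)/q-1>0$. So $\sigma$ is a reasonable SE.

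\paragraph{The limit.} For $n\ge T$, we have $\prob_B(\Ne>n)=\alpha_T\cdots\alpha_n>0$. As $\delta\to0$, we have $L_{N-1}\to1$ and $w_m\to1-q^{m-N+1}$ for $m\ge T$. Hence $\alpha_T\to1$ and
\[
\alpha_{m+1}\to\frac{q(1-q^{m-N+1})}{1-q^{m-N+2}}\qquad(m\ge T).
\]
The product telescopes:
\[
\prob_B(\Ne>n)\to\frac{q^{n-T}(1-q^{N-1})}{1-q^{n-N+1}}=\frac{q^{-(N-1)}-1}{q^{-(n-N+1)}-1}.
\]
With $k=n-N+1$, this limit is at least $(N-1)q^k/k$. By Fatou's lemma,
\[
\liminf_{\delta\to0}\E_B[\Ne]\ge(N-1)\Bigl(2+\sum_{k\ge N-1}\frac{q^k}{k}\Bigr)\ge(N-1)\ln\frac1{N\lambda}.
\]
This proves (b). \qed

\end{document}
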